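# Nearly Optimal Link-by-Link Topology Inference From End-to-End Delay Covariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariances of end-to-end multicast delays determine the routing tree, but a finite number of probes reveals only some of its links. We determine which ones, up to logarithmic factors. To each internal link $e$ we attach a number $m_e$, defined by effective resistances when link delay variances are read as resistors. With Gaussian delays, detecting $e$ takes at least order $m_e/\log^2 m_e$ probes, even if the tree is known to be one of two given trees. Conversely, with high probability, one algorithm reports no false link and reports every link for which the number of probes exceeds $m_e$ by logarithmic factors. These factors depend on $m_e$, the number of receivers, and the spread of the variances. The algorithm assumes independent delays, a known bound on their kurtosis, and no loss. The shape of the tree and the variances are arbitrary, and no pruning threshold is supplied. The running time is exponential. A polynomial-time version needs $m_e^2$ in place of $m_e$, and under the planted clique conjecture this exponent cannot be lowered in general.**

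***Index Terms*—Effective resistance, multicast, packet delay, sample complexity, topology discovery.**

## I. Introduction

### A. Background and Motivation

Duffield and Lo Presti [1] showed that a multicast tree can be inferred from the covariances of the delays seen by its receivers. Their classifier builds a binary tree and prunes the links whose estimated variance falls below a threshold. It converges to the true tree if the threshold is below every link variance.

Their largest simulation shows what convergence leaves open. Link variances there ranged from 0.01 to 300 ms², and the true tree was never recovered from 10 000 probes. The authors settled for a tree in which the whole backbone was collapsed.

Some links of such a network are out of reach of any method. The useful question is therefore about individual links: which of them can be detected from $n$ probes, and can one procedure find them all without being told the variances?

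The variance of a link does not answer this question. Averaging over many receivers can expose a very quiet link. But the right averages depend on the rest of the tree, which is also unknown and may contain no other detectable link. It is thus plausible that finding a link is far harder than confirming it when everything else is known.

### B. Contribution

We show that the two tasks need the same number of probes, up to logarithmic factors. Section II defines the difficulty $m_e$ of a link by an explicit formula. Section III states three results, for independent link delays of bounded kurtosis and no loss.

1) For each link with $m_e\ge16$, there is a second tree that lacks it and that, with Gaussian delays, takes at least order $m_e/\log^2m_e$ probes to tell from the first (Theorem 1).

2) One algorithm detects every link from $m_e$ probes times logarithmic factors. A polynomial-time version does so from $m_e^2$ probes times logarithmic factors. At every sample size, both avoid false links with the prescribed probability (Theorem 2).

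3) Under the planted clique conjecture, no polynomial-time algorithm achieves an exponent below 2 on all trees (Theorem 3). This follows directly from known hardness of sparse principal component analysis.

The main work is in 2). Section IV fits a tree that is correct at one resolution. Section V uses the fit to replace groups of receivers by averages. The groups need not be subtrees of the true tree, but they become subtrees once a thin layer of ambiguous receivers is set aside, and this barely changes the resistances that matter. Section VI alternates the two steps. Section VII concludes, and the Appendix contains the proofs.

### C. Measurement Requirements and Limitations

The algorithms use only variances of linear combinations of receiver delays, so propagation delays and constant clock offsets are irrelevant. Their inputs are the traces, an error probability, and a kurtosis bound.

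One of the logarithmic factors depends on the spread of the variances. The constants are large and have not been optimized. The lower bound is for Gaussian delays. It therefore binds every method that is valid under a kurtosis assumption alone, but special delay distributions may be easier.

### D. Related Work on Sample Complexity

Bhamidi, Rajagopal, and Roch [2] recover a tree with $N$ leaves from $O(\log^5N)$ probes when delays are bounded and variances are bounded below. Ni and Tatikonda [3] treat general additive metrics.

In phylogenetics, Gronau, Moran, and Snir [4] and Daskalakis, Mossel, and Roch [5] recover the resolvable edges of a tree while avoiding false ones. We take this goal from them. Their guarantees rest on pairwise distances and apply to edges that are long enough and close enough to the leaves. They do not give matching bounds for each edge of each tree.

Alternating between reconstruction and estimation of hidden states is due to Mossel [6]. Mossel, Roch, and Sly [7] use it to learn balanced Gaussian latent trees from $O(\log^2N)$ samples, with edge lengths in a fixed interval. In that work every level of the tree can be reconstructed exactly, which need not be so here.

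The averaging weights we use go back to Felsenstein [8], and are closely related to the minimum variance aggregator of [1, Theorem 5]. Lemma 1 uses Maurey's sampling argument, much as in [9]. The computational barrier for sparse principal components was discovered by Berthet and Rigollet [10], and we use the version in [11].

## II. Delay Trees and Electrical Resistance

### A. Tree Model

The source 0 and the receivers are called **terminals**. They form the leaf set $U$ of an unrooted tree $T$ whose internal nodes have degree at least three. Put $N=|U|$. Removing a link splits $U$ into two sets, the **sides** of the link. To report a link is to report this bipartition. A link is internal if both its endpoints are internal nodes.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### B. Delay Model

A probe incurs a real-valued delay $D_k$ on link $k$. Delays are independent across links, and independent and identically distributed across probes. Their variances $r_k$ are positive, except that the link at the source may have variance zero. For a known $\kappa\ge3$,
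$$\mathrm E(D_k-\mathrm ED_k)^4\le\kappa r_k^2 .$$
We observe the total delay $X_i$ from the source to each terminal $i$, with $X_0=0$.

A **contrast** is a signed measure $u$ on $U$ of total mass zero. If $U_k$ is either side of link $k$, then
$$\|u\|^2:=\mathrm{Var}(u\cdot X)=\sum_k r_k\,u(U_k)^2 . \tag{1}$$
By independence, $u\cdot X$ has kurtosis at most $\kappa$.

We regard $r_k$ as the length of link $k$, and write $d$ for distance. Fitted trees may have links of length zero, and (1) defines a seminorm for each of them.

### C. Resistance, Gap, and Visibility

Formula (1) is the energy of the flow with sources $u$. It extends to measures of mass zero on arbitrary points of the tree, and we identify a point with the unit mass there. Let $\langle\cdot,\cdot\rangle$ be the associated inner product.

For a point $x$ and positive measures $\zeta,\xi$ on $U$, put
$$\langle\zeta,\xi\rangle_x=\langle\zeta-\zeta(U)x,\ \xi-\xi(U)x\rangle=\sum_{i,j}\zeta_i\xi_j\,s_x(i,j), \tag{2}$$
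where $s_x(i,j)$ is the length shared by the paths from $x$ to $i$ and to $j$. This is nonnegative and increasing in both measures. It vanishes if $x$ **separates** them, meaning that no component of $T\setminus\{x\}$ carries mass of both. Write $\|\zeta\|_x^2=\langle\zeta,\zeta\rangle_x$.

An **average** is a probability measure on $U$. If $x$ separates the averages $\alpha$ and $\beta$, then
$$\|\alpha-\beta\|^2=\|\alpha\|_x^2+\|\beta\|_x^2 . \tag{3}$$

Let $P$ be a side of a link containing $x$. Among measures of mass one on $P$, the energy $\|\alpha-x\|^2$ is minimized by an average, the **harmonic measure** of $P$. It is computed by the series and parallel laws. By (3), it is the average on $P$ nearest to every average outside $P$.

The span of a set of terminals is the smallest subtree containing it. For disjoint nonempty $S,S'\subset U$, define
$$\mathrm{gap}(S,S')=d(\mathrm{span}\,S,\mathrm{span}\,S'),\qquad \mathrm{Res}(S,S')=\min\|\alpha-\beta\|^2,$$
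where the minimum is over averages $\alpha$ on $S$ and $\beta$ on $S'$. When the spans are disjoint, Res is the effective resistance between the two sets. The **visibility** of the pair is
$$\mathrm{vis}(S,S')=\mathrm{gap}(S,S')^2/\mathrm{Res}(S,S'),$$
taken to be zero when the gap is zero. Always $\mathrm{vis}\le\mathrm{gap}\le\mathrm{Res}$, and enlarging either set cannot increase Res.

### D. Difficulty of a Link

Let $e$ be an internal link with sides $A$ and $B$. For each side $S\subsetneq A$ of another link, put
$$\psi(S)=\max\{\mathrm{vis}(P,U\setminus P') : P,P'\text{ sides},\ S\subsetneq P\subseteq P'\subseteq A\}.$$
This is the best visibility of any stretch of the path that leads from the attachment point of $S$ across $e$. Define $\psi(S)$ for $S\subsetneq B$ symmetrically.

*Definition 1:* The **difficulty** of $e$ is
$$m_e=\max\left\{\max_{S\subsetneq A}\frac{\mathrm{Res}(S,B)}{\psi(S)},\ \max_{S\subsetneq B}\frac{\mathrm{Res}(S,A)}{\psi(S)}\right\}, \tag{4}$$
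where $S$ ranges over sides.

Each ratio compares the noise of a subtree with the evidence that keeps it on its own side of $e$. Put $\Lambda_e=\mathrm{Res}(A,B)$. Taking $S$ adjacent to $e$ gives
$$m_e\ge(\Lambda_e/r_e)^2\ge1. \tag{5}$$
Finally, put
$$L_e=1+\lceil\log(\mathrm{diam}(T)/\Lambda_e)\rceil\le 2+\log(N\max_kr_k/r_e).$$

## III. Probe Complexity of a Link

### A. Lower Bound

*Theorem 1:* Let $e$ be an internal link of $T$ with $m_e\ge16$. There is a tree $T'$ without $e$, obtained by contracting $e$ or by moving one subtree across it, with the following property. Let link delays be centered Gaussian. Any procedure that reports $e$ with probability at least $1-\delta$ under $T$, and at most $\delta$ under $T'$, uses
$$n\ge c\,\frac{m_e}{\log^2m_e}\,\log\frac1{4\delta}$$
probes.

### B. Upper Bounds

The algorithm LINKS of Section VI has an exhaustive version and a fast version. The fast version uses a number of arithmetic operations polynomial in $N$ and $n$.

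*Theorem 2:* Assume the model of Section II-B, and let $\delta\in(0,1/2)$. For every tree and every $n$, the following hold together with probability at least $1-\delta$ for the version that is run.

(i) Every reported bipartition is a link of $T$.

(ii) The exhaustive version reports every internal link $e$ for which
$$n\ge C\kappa\; m_e\,L_e^3\,\log(2m_eL_e)\,\log(Nm_eL_e/\delta).$$

(iii) The fast version reports every internal link $e$ for which
$$n\ge C\kappa\; m_e^2\,L_e^3\,\log(NL_e/\delta).$$

The output is thus a contraction of the true tree. It is the true tree once the relevant bound holds for all internal links.

### C. A Computational Limit

The planted clique conjecture states that no randomized polynomial-time test detects a clique of size $o(\sqrt p)$ planted in a random graph $G(p,1/2)$.

*Theorem 3:* Assume this conjecture, and let $\gamma>0$. No randomized polynomial-time algorithm has the following guarantee on all Gaussian delay trees: with probability at least $0.9$, it reports no false link and reports every internal link with $n\ge m_e^{2-\gamma}(L_e\log N)^{1/\gamma}$.

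### D. Examples

In these examples $\kappa$ is fixed and $\delta=1/N$.

*Comparable variances.* Let all variances lie in $[f,g]$. By induction, every side has resistance at most $g$ from the nearer endpoint of its link. Hence $m_e\le12(g/f)^2$. For fixed $g/f$, the fast version recovers a tree of depth $h$ from $O(\log N\log^3h)$ probes. This improves the bound of [2] for every depth, and allows unbounded delays.

*A backbone link.* Let a link of variance $r\le1$ have $k\ge2$ terminals attached at each end, by links of variance 1. Then
$$m_e=(1+r+1/k)(r+2/k)/r^2\asymp 1/r+1/(kr^2).$$
Estimating one covariance to within $r$ takes order $1/r^2$ probes. With $k\ge1/r$, order $1/r$ probes suffice, up to logarithms.

*Variances that grow toward the receivers.* In a balanced binary tree, let links at depth $j$ have variance $q^j$, for a fixed $q\in(1,2)$. The resistance of the subtree below such a link is $O(q^j)$, so every $m_e$ is bounded. The fast version recovers the tree from $O(\log^4N)$ probes. Estimating one covariance to within the variance of the top link takes order $N^{2\log_2q}$.

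## IV. Inference at a Single Resolution

Subscripts 1 and 2 refer to trees $T_1$ and $T_2$ on the same terminals.

*Definition 2:* Let $\sigma>0$ and $K\ge32$. Two trees are **$(\sigma,K)$-similar** if the following hold for both ways of naming them $T_1,T_2$.

(S1) For all averages $\alpha,\beta$, $\ \|\alpha-\beta\|_2^2\le(1+1/K)\|\alpha-\beta\|_1^2+\sigma/K$.

(S2) If $\mathrm{gap}_1(S,S')\ge\sigma/K$ and $\mathrm{vis}_1(S,S')\ge\sigma/K^2$, then $\mathrm{gap}_2(S,S')\ge\mathrm{gap}_1(S,S')/2$.

The sets $S,S'$ need not cover $U$. Since $\mathrm{vis}\le\mathrm{gap}\le\mathrm{Res}$, similarity gives
$$\mathrm{vis}_1(S,S')\ge\sigma/16\ \Longrightarrow\ \mathrm{vis}_2(S,S')\ge\mathrm{vis}_1(S,S')/8 . \tag{6}$$

*Theorem 4:* Suppose that probes are independent and identically distributed. Suppose that every nonzero contrast has kurtosis at most $\kappa$ and positive variance, given by (1) for a tree $T$ on at most $N$ terminals. Let $\theta,\delta\in(0,1/2)$ and $K\ge32$. A procedure FIT returns $\widehat T$ and $\sigma$ such that, with probability at least $1-\delta$, the trees $T$ and $\widehat T$ are $(\sigma,K)$-similar and $0<\sigma\le\theta\,\mathrm{diam}(T)$. It has two versions.

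(i) The exhaustive version uses $C\kappa K^2\theta^{-1}\log(K/\theta)\log(NK/(\theta\delta))$ probes.

(ii) The fast version uses $C\kappa K^2\theta^{-2}\log(N/\delta)$ probes and polynomial time.

The fast version is single linkage on estimated covariances. The exhaustive version is shown in Fig. 1. A **dictionary** is a finite set of averages that includes all point masses. To measure it is to estimate the variances of sparse combinations of its members, which yields linear constraints on the link lengths of a candidate tree (Lemma 1).

The first fitted tree places only most of the terminals correctly on each side of a visible stretch. Each later round halves a bound on the misplaced mass. The resulting averages are eventually good enough to place every terminal.

> 1. $\varepsilon:=c\sqrt\theta/K$; $J:=\lceil\log_2(1/\varepsilon)\rceil+1$; $\mathcal D_0:=$ the point masses.
> 2. For $t=0,\dots,J$:
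>    - measure $\mathcal D_t$ at accuracy $\varepsilon$ on fresh probes;
>    - let $\widehat T_t$ be any binary tree that meets all constraints obtained so far;
>    - let $\mathcal D_{t+1}$ consist of $\mathcal D_0$ and all conditional measures $\nu(\cdot\mid P)$, where $\nu$ is the harmonic measure of a side of $\widehat T_0$, and $P$ is a side of $\widehat T_t$ with $\nu(P)>0$.
> 3. Return $\widehat T:=\widehat T_J$ and $\sigma:=\theta\,\mathrm{diam}(\widehat T)/2$.

Fig. 1. Exhaustive FIT. Finding $\widehat T_t$ takes one linear program per topology. The procedure aborts if none is feasible.

## V. Aggregation of Terminals

### A. Rooting at Three Marks

Fix three terminals, the **marks**, and root each tree at their median. A **clade** is the set of terminals below a link, and its lower node is the lower endpoint of that link. The maximal clades are the **branches**. A clade contains at most one mark. For a clade $P$, put
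$$v(P)=\max\{\mathrm{vis}(P,U\setminus P'): P'\supseteq P\text{ a clade}\}.$$

We use the following observation.

(O) If $F$ contains two marks and $\mathrm{vis}(S,F)>0$, then $S$ lies in one branch, and the smallest clade $P\supseteq S$ has $v(P)\ge\mathrm{vis}(S,F)$.

Indeed, the span of $F$ contains the root. The path from the span of $S$ to that of $F$ therefore runs upward from the lower node of $P$. Take $P'$ to be the clade of its last link.

### B. The Reduction

Given $\widehat T$, $\sigma$, and $K$, call a clade of $\widehat T$ **visible** if it has $v\ge\sigma$ in $\widehat T$. For each maximal visible clade $G$, choose $F=U\setminus P'$ attaining $v(G)$. Put $\ell=\mathrm{gap}(G,F)\ge\sigma$.

Let $G^+$ be the largest clade containing $G$ whose lower node is within $\ell/K$ of that of $G$. Define $G^\circ$ in the same way with $\ell/2$. Then $G\subseteq G^+\subseteq G^\circ\subseteq P'$, and in $\widehat T$
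$$\mathrm{gap}(G,U\setminus G^+)\ge\sigma/K,\qquad \mathrm{vis}(G,U\setminus G^+)\ge\sigma/K^2, \tag{7}$$
$$\mathrm{vis}(G^+,U\setminus G^\circ)\ge\sigma/16,\qquad \mathrm{vis}(G^\circ,F)\ge\sigma/4 . \tag{8}$$
These hold because the three gaps are at least $\ell/K$, $\ell/4$, and $\ell/2$, while each resistance is at most $\mathrm{Res}(G,F)$.

For each maximal set among the $G^+$, **select** one $G$ that produces it. The selected sets $G^+$ are disjoint and cover all visible clades. Replace each of them by one new terminal with delay $\nu_G\cdot X$, where $\nu_G$ is the harmonic measure of $G$ in $\widehat T$. Terminals in $G^+\setminus G$ thus get weight zero. A mark in $G^+$ passes to the new terminal, and all other terminals are kept.

To **lift** a bipartition of the reduced terminal set, expand each new terminal to its set $G^+$. The lift is **accepted** if each selected $G^\circ$ lies within one part.

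*Theorem 5:* Let $T$ and $\widehat T$ be $(\sigma,K)$-similar.

(i) Contrasts on the reduced terminal set obey (1) for a tree $T^*$. It is obtained from $T$ by deleting the terminals in each selected $G^+\setminus G$, and replacing the subtree on each selected $G$ by one link.

(ii) Every accepted lift of a link of $T^*$ of positive length is a link of $T$ of positive length.

### C. Effect on Resistance and Diameter

Call a clade of $T$ **$t$-inner** if every clade strictly containing it has $v<t$. Branches are $t$-inner for all $t$. Let $W(P)$ be the resistance between $P$ and the complement of its branch, and put
$$\Gamma(t)=\max\{W(P):P\text{ is }t\text{-inner}\}.$$
Define $\Gamma^*$ likewise for $T^*$.

*Theorem 6:* There is an absolute constant $C_1$ such that the following hold for $(\sigma,K)$-similar trees $T,\widehat T$, with $\eta=C_1/K$.

(i) Each selected $G^\circ$ lies in one branch of $T$.

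(ii) Let $P\subseteq P'$ be clades of $T$, with $P$ being $\sigma/64$-inner. Their images are clades of $T^*$. On passing to the images, $\mathrm{gap}(P,U\setminus P')$ does not decrease, and $\mathrm{Res}(P,U\setminus P')$ grows by a factor of at most $1+\eta$.

(iii) If $(1+\eta)t\le\sigma/64$, then $\Gamma^*(t)\le(1+\eta)\Gamma((1+\eta)t)$.

(iv) $\mathrm{diam}(T^*)\le4\Gamma(8\sigma)+2\sigma$.

## VI. Topology Inference Across Resolutions

The algorithm is shown in Fig. 2. Different runs share the same probes, while the stages of one run use disjoint blocks.

> For each $L=1,\dots,n$ and each triple of marks, perform the following run.
> 1. Put $K:=\max(32,2C_1)L$ and $\delta_L:=\delta/(2N^3L^3)$. Form $L$ blocks of $\lfloor n/L\rfloor$ probes.
> 2. Let $\theta$ be the smallest of $1/4,1/8,\dots$ for which one block suffices in Theorem 4 with error probability $\delta_L$. Skip the run if there is none.
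> 3. For $s=0,\dots,L-1$:
>    - apply FIT to the current terminals on block $s$, obtaining $\widehat T_s$ and $\sigma_s$;
>    - lift each link of $\widehat T_s$ whose sides have visibility at least $\sigma_s$ through all earlier reductions, and report it if every lift is accepted;
>    - reduce the terminal set as in Section V-B.

Fig. 2. The algorithm LINKS. Its version is that of FIT.

A link $e$ is found by a run whose marks have an endpoint of $e$ as their median. For this root, Definition 1 gives $\Gamma(t)\le4m_et$ down to the scale at which $e$ becomes visible. By Theorem 6, a fit at resolution $\sigma$ leaves a tree of diameter $O(m_e\sigma)$. If $\theta$ is a small multiple of $1/m_e$, the next fit is finer by a constant factor. The resolution therefore improves geometrically until $e$ appears.

## VII. Conclusion

For independent delays of bounded kurtosis, the electrical quantity (4) gives the number of probes needed to detect a link, up to logarithmic factors. Ignorance of the rest of the tree costs no more than those factors, even when the rest cannot be resolved. Ignorance does have a computational price: under the planted clique conjecture, polynomial time squares the requirement on some trees.

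We have not shown that the factor $L_e^3$ is needed, and it may be possible to remove all dependence on the spread of the variances. The exponent 2 for polynomial time is tight only in the worst case. Packet loss and dependence between links are not treated.

## Appendix: Proofs of Theorems

The proof of Theorem 2 uses Theorems 4–6 and comes last.

### Proof of Theorem 1

Write $m=m_e$. By the Bretagnolle–Huber inequality [12], the two error probabilities sum to at least $\frac12e^{-nI}$, where $I$ is the Kullback–Leibler divergence of one probe under $T$ from one under $T'$. It suffices to find $T'$ with $I\le C(\log m)^2/m$.

By symmetry, let $S\subsetneq A$ attain (4). Put $V=\mathrm{Res}(S,B)$ and $\psi=\psi(S)=V/m$. Let $b$ be the endpoint of $e$ on the side $B$. Let $p$ be the node from which the link of $S$ hangs, and put $\ell=d(b,p)$. Then $V=R_S+\ell+R_B$, where $R_S$ is the resistance from $p$ to $S$ and $R_B\le\Lambda_e$ is that from $b$ to $B$. In the definition of $\psi$, take $P'=A$ and $P$ as small as possible. This gives $\ell^2\le\psi V$, so $\ell\le V/\sqrt m\le V/4$.

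*Case 1: $\Lambda_e\ge V/4$.* Contract $e$. This subtracts the rank-one form $r_eu(A)^2$ from (1). Its eigenvalue relative to (1) is $\lambda=r_e/\Lambda_e$. Since $r_e^2/\Lambda_e\le\psi$, we have $\lambda^2\le4/m\le1/4$. Hence
$$I=\tfrac12\left(\tfrac{\lambda}{1-\lambda}+\log(1-\lambda)\right)\le\lambda^2\le4/m .$$

*Case 2: $\Lambda_e<V/4$.* Now $R_S\ge V/2$. Move the subtree on $S$, with its link, from $p$ to $b$, and suppress $p$ if its degree drops to two. The spans of $A$ and $B$ now meet at $b$, so $T'$ lacks $e$.

For $x\in\{p,b\}$, let $\omega_x$ be the signed measure of mass one on $U\setminus S$ nearest to $x$. Then $\rho_x=\|x-\omega_x\|^2$ is the resistance from $x$ to $U\setminus S$, so $|\rho_p-\rho_b|\le\ell$. Let $\nu$ be the harmonic measure of $S$. A probe is equivalent to the contrasts on $S$, the contrasts on $U\setminus S$, and $Z=(\nu-\omega_b)\cdot X$.

The first two families have the same law under both trees, and the first is independent of everything else. Given the second, $Z$ has law $\mathcal N((\omega_p-\omega_b)\cdot X,\ R_S+\rho_p)$ under $T$, and law $\mathcal N(0,R_S+\rho_b)$ under $T'$. Since $\ell/R_S\le1/2$,
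$$I\le\frac{\|\omega_p-\omega_b\|^2}{2R_S}+\frac{\ell^2}{2R_S^2}\le\frac{\|\omega_p-\omega_b\|^2}{V}+\frac2m . \tag{9}$$

The vector $\omega_p-\omega_b$ is the orthogonal projection of $p-b$ onto the contrasts on $U\setminus S$. Its norm is therefore at most the supremum of $\int_0^\ell|f(t)|\,dt$ over contrasts of norm one, where $f(t)$ is the flow at distance $t$ from $b$ on the path to $p$.

Suppose $|f|>z$ at two points $s<t$ interior to links. Let $P$ be the terminals beyond $t$, and $F$ those behind $s$. The total energy is one, so the resistances from $t$ to $P$ and from $s$ to $F$ sum to at most $z^{-2}$. As $\mathrm{vis}(P,F)\le\psi$,
$$(t-s)^2\le\psi\,(t-s+z^{-2}).$$
For $z\le\psi^{-1/2}$, the set $\{|f|>z\}$ thus has measure at most $2\sqrt\psi/z$. For all $z$ it has measure at most $\min(\ell,z^{-2})$, and $\ell\le\psi\sqrt m$. Integrating over $z$, with breaks at $(\psi m)^{-1/2}$ and $\psi^{-1/2}$, gives $\int|f|\le\sqrt\psi\,(2+\log m)$. By (9), $I\le((2+\log m)^2+2)/m$. ∎

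### Proof of Theorem 3

We use the lower bound of Brennan, Bresler, and Huleihel for sparse PCA with a nonnegative spike [11, Section 8]. Assume the planted clique conjecture, and let $0<\beta<1/2$ and $\alpha>1-2\beta$. There is a sequence of parameters with $n\to\infty$, $p=\Theta(n)$, $k=n^{\beta+o(1)}$, and $\vartheta=n^{-\alpha+o(1)}$, along which no randomized polynomial-time test distinguishes, with both errors at most $0.1$, between $n$ samples of
$$\mathcal N(0,I_p)\qquad\text{and}\qquad\mathcal N\big(0,\ I_p+(\vartheta/k)\mathbf 1_A\mathbf 1_A^{\mathsf T}\big).$$
Here $A$ is a uniformly random set of size $k$.

The first law comes from a star whose source link has variance zero. The second comes from the same star with one internal link $e$, of variance $r=\vartheta/k$, above $A$. For that link $L_e=O(\log n)$, and
$$m_e=(1+r+1/k)(r+1/k)/r^2=n^{\beta+2\alpha+o(1)}.$$
Choose $\beta$ near $1/2$ and $\alpha$ near $0$ so that $(2-\gamma)(\beta+2\alpha)<1$. An algorithm as in the theorem would then give a forbidden test, by checking whether it reports an internal link. ∎

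### Proof of Theorem 4

For independent probes $X,X'$, the variable $(u\cdot(X-X'))^2/2$ has mean $\|u\|^2$ and variance at most $\kappa\|u\|^4$. By the median-of-means bound [13], $C\kappa z^{-2}\log(1/\delta')$ probes estimate $\|u\|^2$ to relative error $z\le1$, with failure probability $\delta'\le1/2$.

**Fast version.** Put $V=\mathrm{diam}(T)$ and $\varepsilon=c\theta/K$. Estimate each distance $d(i,j)=\|i-j\|^2$ to within $\varepsilon V$. Fix a terminal $o$. For all other terminals $i,j$, including $i=j$, we obtain symmetric estimates $\tilde s_{ij}$ of
$$s_o(i,j)=\tfrac12\big(d(o,i)+d(o,j)-d(i,j)\big)$$
with error at most $3\varepsilon V/2$.

Let $\hat s_{ij}$ be the positive part of the maximum, over chains from $i$ to $j$, of the smallest $\tilde s$ along the chain. The true values obey $s_o(i,j)\ge\min(s_o(i,k),s_o(k,j))$, so $\hat s$ has the same error bound. By construction $\hat s$ obeys this inequality too. It is therefore the matrix of shared path lengths of a tree $\widehat T$, whose distances are within $6\varepsilon V$ of those of $T$.

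In any tree, $\|u\|^2=-\frac12\sum_{i,j}u_iu_jd(i,j)$. Also, $\mathrm{gap}(S,S')$ is the minimum, over $i,i'\in S$ and $j,j'\in S'$, of
$$\tfrac12\big[\max\{d(i,j)+d(i',j'),\ d(i,j')+d(i',j)\}-d(i,i')-d(j,j')\big].$$
So gaps, and squared distances between averages, differ by at most $12\varepsilon V$ in the two trees. With $\sigma=\theta\,\mathrm{diam}(\widehat T)/2$ and $c$ small, the claim follows.

**Exhaustive version.** Given a dictionary $\mathcal D$ and a tree $T_1$, define for each contrast
$$[u]=\min\Big\{\sum_jc_j\|\alpha_j-\beta_j\|_1:\ u=\sum_jc_j(\alpha_j-\beta_j),\ c_j\ge0,\ \alpha_j,\beta_j\in\mathcal D\Big\}.$$
Now write $V=\mathrm{diam}(T_1)$. Then $\|u\|_1\le[u]$. Since $\mathcal D$ contains the point masses, $[\alpha-\beta]\le\sqrt V$ for all averages.

Say that $T_1$ and $T_2$ **agree on $\mathcal D$** if, for all contrasts $u,w$,
$$|\langle u,w\rangle_1-\langle u,w\rangle_2|\le\varepsilon\big([u]\,\|w\|_1+[w]\,\|u\|_1+\varepsilon[u][w]\big). \tag{10}$$
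When $u$ is a difference of averages, this gives
$$\big|\|u\|_1^2-\|u\|_2^2\big|\le2\varepsilon\sqrt V\|u\|_1+\varepsilon^2V,\qquad \big|\|u\|_1-\|u\|_2\big|\le3\varepsilon\sqrt V . \tag{11}$$

*Lemma 1:* From $C\kappa\varepsilon^{-2}\log(|\mathcal D|/\delta)$ probes one can form finitely many linear constraints on the values $\|u\|^2$. With probability at least $1-\delta$, the true tree meets them, and any two trees that meet them agree on $\mathcal D$.

*Proof:* Use half the probes to find estimates $s_{\alpha\beta}>0$ within a factor 2 of $\|\alpha-\beta\|^2$, for distinct $\alpha,\beta\in\mathcal D$. Impose these bounds as constraints. Let $\mathcal Z$ be the symmetric set of vectors $(\alpha-\beta)/\sqrt{s_{\alpha\beta}}$.

Put $\varepsilon'=c\varepsilon$. For each $k\le1/(4\varepsilon'^2)$ and each mean $u$ of $k$ members of $\mathcal Z$, repetitions allowed, use the other half to form an estimate $s(u)$. Impose
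$$|s(u)-\|u\|^2|\le\varepsilon'\sqrt k\,\|u\|^2 .$$
The probes suffice for failure probability $(\delta/(4|\mathcal D|^2))^k$, and there are at most $|\mathcal D|^{2k}$ such means. A union bound shows that the true tree meets all constraints with the stated probability.

Let $T_1,T_2$ meet them, and put $\Phi(u)=\|u\|_2^2-\|u\|_1^2$. For each mean of $k$ members, $|\Phi(u)|\le4\varepsilon'\sqrt k\|u\|_1^2$.

If $[u]\le1/2$, then $u=\mathrm Ez$ for some random $z\in\mathcal Z$. The mean $\bar z$ of $k$ independent copies satisfies
$$\mathrm E\Phi(\bar z)=(1-1/k)\Phi(u)+\mathrm E\Phi(z)/k,\qquad \mathrm E\|\bar z\|_1^2\le\|u\|_1^2+2/k .$$
For $2\le k\le1/(4\varepsilon'^2)$, it follows that
$$|\Phi(u)|\le8\varepsilon'\sqrt k\,(\|u\|_1^2+2/k)+16\varepsilon'/k.$$
Taking $k=\lceil(\|u\|_1+4\varepsilon')^{-2}\rceil$ gives $|\Phi(u)|\le C\varepsilon'(\|u\|_1+\varepsilon')$. By homogeneity, $|\Phi(u)|\le C\varepsilon'[u](\|u\|_1+\varepsilon'[u])$ for every contrast. Applying this to $u/[u]\pm w/[w]$ gives (10) when $c$ is small. ∎

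The next lemma turns a link of $T_2$ that splits some mass into a bound on the potential along that link. We write $\alpha|_Q$ for the restriction of $\alpha$ to $Q$, without normalization.

*Lemma 2:* Let $T_1,T_2$ agree on a dictionary, and let $\alpha,\beta$ be averages. Let $y$ lie on a link of $T_2$ with sides $P,Q$, where $\alpha(Q)\ge1/12$. Let $\zeta$ be a positive measure on $P$ of mass $q\in(0,1]$. Let a point $x$ of $T_1$ separate $\alpha+\zeta$ from $\beta$. If $\varepsilon\sqrt V$, $\|\alpha\|_x$, $\|\beta\|_x$, and $\|\zeta\|_x$ are all at most $h$, then
$$\langle y-\beta,\alpha-\beta\rangle_2\ge\|\beta\|_x^2+\tfrac1{12}\langle\zeta,\alpha|_Q\rangle_x-C\varepsilon h\big(\sqrt V+[\alpha-\beta]/q\big).$$

*Proof:* Put $p=\alpha(P)$ and $z=p+q/12\le1$. Define the averages $\xi=(\alpha|_P+\zeta/12)/z$ and $\bar\alpha=\alpha|_Q/(1-p)$. In $T_2$, the point $y$ separates $\xi$ from $\bar\alpha$, and $\xi+\bar\alpha\ge\alpha$. By (2),
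$$\langle\xi-\beta,\bar\alpha-\beta\rangle_2=\|\beta\|_y^2-\langle\xi+\bar\alpha,\beta\rangle_y\le\|\beta\|_y^2-\langle\alpha,\beta\rangle_y=\langle y-\beta,\alpha-\beta\rangle_2 .$$
In $T_1$,
$$\langle\xi-\beta,\bar\alpha-\beta\rangle_1=\|\beta\|_x^2+\langle\xi,\bar\alpha\rangle_x\ge\|\beta\|_x^2+\tfrac1{12}\langle\zeta,\alpha|_Q\rangle_x .$$

To compare the two left sides, put $u=\xi-\beta$ and $w=\alpha|_P-p\beta$. Then $(1-p)(\bar\alpha-\beta)=(\alpha-\beta)-w$, with $1-p\ge1/12$. We have
$$\|u\|_1\le3h/z,\qquad[u]\le\sqrt V,\qquad\|w\|_1,\ \|\alpha-\beta\|_1\le2h,\qquad[w]\le p\sqrt V .$$
Apply (10) to $(u,\alpha-\beta)$ using $z\ge q/12$, and to $(u,w)$ using $z\ge p$. ∎

We now analyze Fig. 1. Each dictionary has $O(N^2)$ members and is chosen before its probes are read. Lemma 1, with error probability $\delta/(J+1)$ in each round, gives the stated probe count. Assume that all rounds succeed.

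Let $T_1$ be either $T$ or $\widehat T_J$. It meets all constraints. So for every $t$ it agrees on $\mathcal D_t$ with $\widehat T_t$, and with the other member of the pair $T,\widehat T_J$.

By (11), the diameters of $T$ and $\widehat T_J$ are within a factor 2. Hence $\theta V/4\le\sigma\le\theta\,\mathrm{diam}(T)$. The first bound in (11) is at most $\|u\|_1^2/K+(K+1)\varepsilon^2V$, which gives (S1) when the constant $c$ of Fig. 1 is small.

For (S2), put $g=\mathrm{gap}_1(S,S')$ and $E=\mathrm{Res}_1(S,S')$, and suppose $g^2/E\ge\sigma/K^2$. Then
$$\varepsilon\sqrt{VE}\le2cg,\qquad\varepsilon^2V\le g\le E\le V. \tag{12}$$
The implied constants below do not depend on $c$. So any term $O(\varepsilon\sqrt{VE})$ can be made an arbitrarily small multiple of $g$.

On the path of $T_1$ joining the two spans, let $x_0$ be the endpoint in the span of $S$. Let $x_1,x_2$ be points at distances $g/10$ and $g/5$ from it. Let $Y_j$ be the set of terminals that project onto the path between $x_0$ and $x_j$, inclusive. Define $x_j'$ and $Y_j'$ from the other end.

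Call a positive measure of mass at most one **light** if $\|\cdot\|_{x_0}=O(\sqrt E)$. Since $g\le E$, any other point of the path may replace $x_0$ here. Restrictions of light measures are light.

We always use Lemma 2 in pairs. Let $\alpha,\beta$ be light averages lying on opposite sides of a stretch $[x,x']$ of the path. Apply the lemma to $(\alpha,\beta,x,y,\zeta)$ and to $(\beta,\alpha,x',y',\zeta')$. Here $\zeta,\zeta'$ are light, and each has a mass $q$ with $[\alpha-\beta]=O(q\sqrt V)$. The two left sides sum to
$$\|\alpha-\beta\|_2^2+\langle y-y',\alpha-\beta\rangle_2\le\|\alpha-\beta\|_2^2+d_2(y,y'),$$
since the flow of $\alpha-\beta$ is at most one everywhere. Also $\|\beta\|_x^2+\|\alpha\|_{x'}^2=\|\alpha-\beta\|_1^2+d_1(x,x')$. With (11), we obtain
$$d_2(y,y')\ge d_1(x,x')+\tfrac1{12}\langle\zeta,\alpha|_Q\rangle_x-O(\varepsilon\sqrt{VE}). \tag{13}$$

We also use a standard fact about a positive measure on the leaves of a binary tree. Either one leaf has more than two thirds of the mass, or some link has at least one third on each side.

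*Step 1. Some side $P_0$ of $\widehat T_0$ has a light harmonic measure $\nu$ with $\nu(Y_1)\ge1/2$.*

Let $\alpha,\beta$ attain $\mathrm{Res}_1(S,S')$. They are light. If a leaf has $\alpha$-mass above $2/3$, take that leaf as $P_0$. Otherwise take a link of $\widehat T_0$ with $\alpha$-mass at least $1/3$ on each side. Name its sides $P_0,Q$ so that $\beta(Q)\ge1/2$.

In $\widehat T_0$, the harmonic measure $\nu$ of $P_0$ is at least as close to $\beta(\cdot\mid Q)$ as $\alpha(\cdot\mid P_0)$ is. By (11), $\nu$ is light.

Suppose $\nu(Y_1)<1/2$. Apply (13) with $T_2=\widehat T_0$, with $y=y'$ on the chosen link, and with
$$x=x_0,\qquad\zeta=\alpha|_{P_0},\qquad x'=x_1,\qquad\zeta'=\nu|_{U\setminus Y_1}.$$
This gives $0\ge g/10-O(\varepsilon\sqrt{VE})$, contradicting (12).

In the same way we obtain $P_0'$ and $\nu'$ at the other end.

*Step 2. Let $t_*$ be the least $t\ge0$ with $2^{-t}\le\sqrt{E/V}$. For each $t\le t_*$, some side $P_t$ of $\widehat T_t$ satisfies*
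$$\nu(P_t\cap Y_1)\ge1/6,\qquad\nu(P_t\setminus Y_2)\le2^{-t}, \tag{14}$$
*and some side $P_t'$ does the same for $\nu',Y_1',Y_2'$.*

By (12), $t_*\le J-1$. Step 1 gives the case $t=0$. Given (14), put
$$\alpha=\nu(\cdot\mid P_t\cap Y_2),\qquad\beta=\nu'(\cdot\mid P_t'\cap Y_2').$$
These are light, and $\alpha(Y_1)\ge1/6$. They differ from the light members $\nu(\cdot\mid P_t)$ and $\nu'(\cdot\mid P_t')$ of $\mathcal D_{t+1}$ by at most $6\cdot2^{-t}$ times a difference of averages. So, for $\mathcal D_{t+1}$,
$$[\alpha-\beta]=O(\sqrt E+2^{-t}\sqrt V). \tag{15}$$

Let $t<t_*$, so that this is $O(2^{-t}\sqrt V)$. If one leaf has more than two thirds of $\nu|_{Y_1}$, take it as $P_{t+1}$. Otherwise take a link of $\widehat T_{t+1}$ with $\nu|_{Y_1}$-mass at least $1/6$ on each side. Let $P_{t+1}$ be a side of it with $\beta(P_{t+1})\le1/2$.

Suppose that $\zeta'=\nu|_{P_{t+1}\setminus Y_2}$ has mass above $2^{-t-1}$. Let $Q$ be a side of the same link with $\alpha(Q\cap Y_1)\ge1/12$, and put $\zeta=\nu|_{Y_1\setminus Q}$. Apply (13) with $T_2=\widehat T_{t+1}$, with $y=y'$ on this link, and with $x=x'=x_2$. Paths from $x_2$ to $Y_1$ share a length $g/10$, so (2) gives
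$$\langle\zeta,\alpha|_Q\rangle_{x_2}\ge\tfrac16\cdot\tfrac1{12}\cdot\tfrac g{10}.$$
Then (13) contradicts (12). This proves (14) for $t+1$, and the other end is symmetric.

*Step 3. The gap survives.* Take $\alpha,\beta$ as above with $t=t_*$. By (15), $[\alpha-\beta]=O(\sqrt E)$. Let $T_2$ be the other member of the pair $T,\widehat T_J$. Let $y$ and $y'$ be nearest points of the spans of $S$ and $S'$ in $T_2$.

If $|S|\ge2$, then $y$ lies on a link with members of $S$ on both sides. Let $Q$ be a side with $\alpha(Q)\ge1/2$. Let $\zeta$ be a mass $q=\sqrt{E/V}$ at some $i\in S\setminus Q$. It is light, so Lemma 2 applies at $x=x_2$ and gives
$$\langle y-\beta,\alpha-\beta\rangle_2\ge\|\beta\|_{x_2}^2-O(\varepsilon\sqrt{VE}).$$
If $S=\{i\}$, then $y=i$. The same bound follows from (10), since $\langle i-\beta,\alpha-\beta\rangle_1\ge\|\beta\|_{x_2}^2$.

Treat $y'$ in the same way, and add as in (13). Then $d_2(y,y')\ge3g/5-O(\varepsilon\sqrt{VE})\ge g/2$, which is (S2). ∎

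### Proof of Theorem 5

(i) By (7) and (S2), each selected $G$ has positive gap from $U\setminus G^+$ in $T$. After the deletions, $G$ is therefore a side of a link. Let $x$ be the endpoint of that link away from $G$. Replace the link and its subtree by one link of length $\|\nu_G\|_x^2$. This preserves the energy of every contrast whose restriction to $G$ is a multiple of $\nu_G$.

(ii) Let $A|B$ be the accepted lift, and let $A_0,B_0$ be the undeleted terminals in its parts. Then $\mathrm{gap}(A_0,B_0)>0$ in $T$. For the link of a new terminal this was shown in (i). Every other link of $T^*$ is a path of $T$ of the same length.

Each selected $G^+\subseteq A$ meets $A_0$. So the span of $A$ is the union of the span of $A_0$ and the spans of these $G^+$. Acceptance gives $B\subseteq U\setminus G^\circ$. By (8) and (6), the span of each such $G^+$ is at positive distance from the span of $B$. The same holds with $A$ and $B$ exchanged. Hence $\mathrm{gap}(A,B)>0$. ∎

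### Proof of Theorem 6

*Lemma 3:* For disjoint sides $P_j$ of any tree, and any contrast $u$,
$$\sum_ju(P_j)^2\,\mathrm{Res}(P_j,U\setminus P_j)\le2\|u\|^2 .$$

*Proof:* By continuity, assume that all lengths are positive. Eliminating the internal nodes gives an equivalent network on $U$ with conductances $c_{ij}\ge0$ [14, Ch. 2]. Its Dirichlet form $\mathcal E(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2$ satisfies $(u\cdot f)^2\le\|u\|^2\mathcal E(f)$. Also $\mathcal E(\mathbf 1_{P_j})=1/R_j$, where $R_j=\mathrm{Res}(P_j,U\setminus P_j)$.

Let $s$ be the sum in the statement, and take $f=\sum_ju(P_j)R_j\mathbf 1_{P_j}$. Then $u\cdot f=s$. Using $(a-b)^2\le2a^2+2b^2$ on pairs that lie in different sets gives $\mathcal E(f)\le2s$. Hence $s^2\le2s\|u\|^2$. ∎

(i) The set $F$ chosen for $G$ contains two marks. By (8) and (6), $\mathrm{vis}(G^\circ,F)\ge\sigma/32$ in $T$. By (O), $G^\circ$ lies in a clade of $T$ with $v\ge\sigma/32$, and so in one branch. In particular, $T^*$ has the same root as $T$, and its branches are the images of those of $T$.

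Choose such a clade for each selected $G$, and let $\mathcal Y$ be the family of maximal ones. They are disjoint, and each selected $G^\circ$ lies in one of them.

(ii) We bound the loss first for one group, then for one $Y\in\mathcal Y$, and then for the given pair.

*One group.* Work in $\widehat T$, and put $\lambda_G=\mathrm{Res}(G,F)-\mathrm{Res}(G^+,F)$. By (3), this difference is unchanged if $F$ is replaced by any nonempty set outside $G^+$.

If $G^+\ne G$, then $G^+$ is not visible, although $\mathrm{gap}(G^+,F)\ge(1-1/K)\ell$. So in all cases $\mathrm{Res}(G^+,F)\ge(1-1/K)^2\mathrm{Res}(G,F)$. Since $F$ attains $v(G)$ and $\mathrm{gap}(G,U\setminus G^\circ)\ge\ell/2$, we also have $\mathrm{Res}(G,F)\le4\,\mathrm{Res}(G,U\setminus G^\circ)$.

For every clade $M\supseteq G^\circ$, these give $\lambda_G\le(8/K)\mathrm{Res}(G,U\setminus M)$. As $K\ge32$,
$$\lambda_G\le(16/K)\,\mathrm{Res}(G^+,U\setminus M). \tag{16}$$

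*One clade $Y\in\mathcal Y$.* Let $\mu$ on $Y$ and $\beta$ outside it attain $R_Y=\mathrm{Res}(Y,U\setminus Y)$ in $T$. Form $\mu_Y^*$ by replacing $\mu|_{G^+}$ with $\mu(G^+)\nu_G$ for each selected $G\subseteq Y$. In $\widehat T$ this changes the flow of $u=\mu-\beta$ only within the clades $G^+$. It raises the energy by at most $\sum_G\mu(G^+)^2\lambda_G$.

Still in $\widehat T$, let $M$ range over the maximal sets among the selected $G^\circ\subseteq Y$. They are disjoint, and $u=\mu$ on each. Let $x_M$ be the lower node of $M$. For $G^\circ\subseteq M$,
$$\mu(G^+)^2\,\mathrm{Res}(G^+,U\setminus M)\le\|\mu|_{G^+}\|_{x_M}^2+\mu(G^+)^2\,\mathrm{Res}(M,U\setminus M).$$
By (2), the first terms on the right sum to at most $\sum_M\|\mu|_M\|_{x_M}^2\le\|u\|^2$. By Lemma 3, the second terms sum to at most $2\|u\|^2$. So by (16), the energy in $\widehat T$ grows by a factor of at most $1+48/K$.

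Applying (S1) before and after the replacement, and then (3), we get in $T$
$$\|\mu_Y^*\|_y^2-\|\mu\|_y^2\le(C/K)(R_Y+\sigma), \tag{17}$$
where $y$ is the lower node of $Y$.

*The given pair.* Work in $T$. Since $\mathrm{gap}\le\mathrm{Res}$, raising the lower node of a clade by a distance $z$ lowers $v$ by at most $2z$. Call the path of length $\sigma/128$ above the lower node of $Y\in\mathcal Y$ its stem. It exists because $v(Y)\ge\sigma/32$.

Every clade $Z$ whose lower node lies on a stem has $v(Z)\ge\sigma/64$. So it cannot strictly contain $P$ or $P'$. It therefore lies within one of $P$, $P'\setminus P$, and $U\setminus P'$. This applies in particular to each $Y$. Hence the images of $P$ and $P'$ are clades of $T^*$. Deleting terminals and replacing subtrees by links cannot reduce the gap.

Let $u$ be the difference of averages attaining $\mathrm{Res}(P,U\setminus P')$. It has one sign on each such $Z$. The squared flow through the link of $Z$ is thus at least $\sum_{Y\subseteq Z}u(Y)^2$. Integrating over the stems gives
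$$\sigma\sum_Yu(Y)^2\le128\|u\|^2.$$

Replace each $u|_Y$ by $u(Y)\mu_Y^*$. The result is a difference of averages on the images of $P$ and $U\setminus P'$. By (17), Lemma 3, and the last display, its energy exceeds $\|u\|^2$ by at most
$$(C/K)\sum_Yu(Y)^2(R_Y+\sigma)\le(C_1/K)\|u\|^2 .$$

(iii) We show, descending from the root, that each $t$-inner clade of $T^*$ is the image of a $(1+\eta)t$-inner clade of $T$. This holds for branches.

Suppose it holds for the image $P^*$ of $P$, and that $v(P^*)<t$. By (ii), $v(P)<(1+\eta)t\le\sigma/64$. The children of $P$ are then $(1+\eta)t$-inner. By (ii), their images are nonempty clades hanging from the same node, so they are the children of $P^*$. This completes the induction. The resistance bound in (ii), with $P'$ the branch, now gives (iii).

(iv) For a terminal $i$, let $P_i$ be the largest clade of $T$ that contains $i$ and has $v\ge8\sigma$. If there is none, let $P_i=\{i\}$. In both cases $P_i$ is $8\sigma$-inner. In the first case, (6) and (O) show that $P_i$ lies in a visible clade of $\widehat T$.

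A terminal $i$ that is kept unchanged lies in no visible clade. So $P_i=\{i\}$, and its distance from the root is at most $W(\{i\})\le\Gamma(8\sigma)$.

For a selected $G$, take $i\in G$. Then $P_i\subseteq G$, because $G$ is the maximal visible clade containing $i$. Let $\alpha$ on $P_i$ and $\beta$ attain $W(P_i)$. By (i), $\beta$ lies outside $G$. So in $\widehat T$, $\nu_G$ is at least as close to $\beta$ as $\alpha$ is. Two applications of (S1) give $\|\nu_G-\beta\|^2\le2\Gamma(8\sigma)+\sigma$ in $T$. By (3), this bounds the distance from the root of $T^*$ to the new terminal. Doubling gives (iv). ∎

### Proof of Theorem 2

(i) Consider one run. If its first $s$ fits succeed, Theorem 5(i) shows that the current terminals are described by a tree $T_s$, with $T_0=T$. Their nonzero contrasts are nonzero contrasts of the original terminals, chosen independently of block $s$. So Theorem 4 applies conditionally on the earlier blocks.

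The probability that any fit in any run fails is at most $\sum_LN^3L\delta_L\le\delta$. Assume that none fails. By (6), a link of $\widehat T_s$ with visibility at least $\sigma_s$ is a link of $T_s$ of positive length. By Theorem 5(ii), its accepted lifts are true links.

(ii), (iii) Fix an internal link $e$ with sides $A,B$. Write $m=m_e$ and $\tau=\mathrm{vis}(A,B)=r_e^2/\Lambda_e$. Let $a$ be the endpoint of $e$ on the side $A$. Consider a run with $L=L_e$ whose marks have median $a$, so that $B$ is a branch. Under the stated bound on $n$, Theorem 4 shows that this run has $\theta\le2^{-20}/m$. The choice of $K$ gives $(1+\eta)^L\le2$.

Let $\Gamma_s$ be the function $\Gamma$ for $T_s$. We first show that
$$\Gamma_0(t)\le4mt\qquad\text{for }t\ge\tau. \tag{18}$$
Let $S$ be $t$-inner. There are three cases.

- If $S=B$, then $W(S)=\Lambda_e\le m\tau$ by (5).
- If $S\subsetneq B$, all pairs in the definition of $\psi(S)$ are pairs of clades. So $\psi(S)<t$, and $W(S)=\mathrm{Res}(S,A)\le mt$.
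- If $S\subsetneq A$, the only other pairs have $P'=A$. For $P=A$ the visibility is $\tau$. For a clade $P\supsetneq S$ with lower node at distance $z$ from $a$,
$$\mathrm{vis}(P,B)=\frac{(z+r_e)^2}{\mathrm{Res}(P,B)}\le\frac{2z^2}{W(P)}+\frac{2r_e^2}{\Lambda_e}\le2v(P)+2\tau\le4t .$$
Hence $W(S)\le\mathrm{Res}(S,B)\le m\psi(S)\le4mt$.

This proves (18).

Suppose that $\tau<16\sigma_s$ at every stage $s\le L-1$. We claim that $\sigma_{s+1}\le\sigma_s/1024$ for all $s<L-1$. Assume this for earlier stages. Then $16\sigma_s\le\sigma_j/64$ for $j<s$, so Theorem 6(iii) can be applied $s$ times. With (18), it gives
$$\Gamma_s(8\sigma_s)\le2\Gamma_0(16\sigma_s)\le128m\sigma_s .$$
By Theorem 6(iv), $\mathrm{diam}(T_{s+1})\le514m\sigma_s$. Therefore $\sigma_{s+1}\le514\theta m\sigma_s\le\sigma_s/1024$, as claimed.

By (5), it follows that
$$\Lambda_e\le m\tau<16m\sigma_{L-1}\le16m\theta\,1024^{-(L-1)}\mathrm{diam}(T)<1024^{-(L-1)}\mathrm{diam}(T).$$
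This contradicts the definition of $L_e$. So $\tau\ge16\sigma_s$ at some stage $s$.

Apply Theorem 6(ii) to the branch $B$ at each earlier stage. The images of $A$ and $B$ then have visibility at least $\tau/2\ge8\sigma_s$ in $T_s$. By (6), they are the sides of a link of $\widehat T_s$ with visibility at least $\sigma_s$. By Theorem 6(i), all its lifts are accepted. The last lift is $A|B$, so $e$ is reported. ∎
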